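# A Short Proof of Strong Convergence for the Viscosity Iterative Algorithm of Sahebi and Ebrahimi

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sahebi and Ebrahimi proved the strong convergence of a viscosity algorithm in a Hilbert space for finitely many monotone mixed equilibrium problems, an inverse strongly monotone variational inequality and the fixed point problem of a nonexpansive semigroup, assuming a common solution exists. We give a short, self-contained proof. One descent inequality controls all stages of the algorithm, one Minty-type lemma treats all three problems, and a triangle inequality replaces the usual ergodic lemma. The proof applies whenever the iterates are defined and the original control conditions hold. Among those conditions, the ones on differences of consecutive parameters are not needed, and the averaging times need only stay away from zero.

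*2020 Mathematics Subject Classification.* Primary: 47J25; Secondary: 47H09, 47H20.

*Keywords.* Viscosity approximation, nonexpansive semigroup, mixed equilibrium problem, variational inequality, Hilbert space.

## 1. Introduction

In what follows, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $P_C$ is the metric projection onto it. The arrows $\to$ and $\rightharpoonup$ stand for strong and weak convergence. A mapping with Lipschitz constant $1$ is *nonexpansive*, and one with Lipschitz constant $\lambda\in[0,1)$ is a *$\lambda$-contraction*. We write $\mathrm{Fix}(U)$ for the fixed point set of $U$.

A *nonexpansive semigroup* $S=\{T(s):s\ge0\}$ consists of nonexpansive self-mappings of $C$ such that $T(0)=I$, $T(s+t)=T(s)T(t)$, and every orbit $s\mapsto T(s)x$ is continuous. We put $\mathrm{Fix}(S)=\bigcap_{s\ge0}\mathrm{Fix}(T(s))$.

Given $F:C\times C\to\mathbb R$ and a proper function $\psi:C\to\mathbb R\cup\{+\infty\}$, the solution set $MEP(F,\psi)$ of the *mixed equilibrium problem* consists of the points $x\in C$ with
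$$F(x,y)+\psi(y)\ge\psi(x)\quad\text{for all }y\in C.\tag{1}$$
For $G:C\to H$, the solution set $VI(C,G)$ of the *variational inequality* consists of the points $x\in C$ with $\langle Gx,y-x\rangle\ge0$ for all $y\in C$. For $\rho>0$, we call $G$ *$\rho$-inverse strongly monotone* when
$$\langle Gx-Gy,x-y\rangle\ge\rho\|Gx-Gy\|^2\quad\text{for all }x,y\in C.$$
Such a mapping is monotone and $1/\rho$-Lipschitz. A bounded linear operator $A$, not necessarily self-adjoint, is *strongly positive with coefficient $\eta>0$* when $\langle Ax,x\rangle\ge\eta\|x\|^2$ on $H$.

In 2006, Marino and Xu [8] combined a nonexpansive mapping $U$, a contraction $f$ and a strongly positive operator $A$ in the iteration
$$x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nA)Ux_n.$$
In 2010, versions with integral means of a semigroup were studied by Cianciaruso et al. [5], who included an equilibrium problem, and by Kang et al. [6], who included a relaxation term $\beta_nx_n$.

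In 2017, Sahebi and Ebrahimi [13] considered the scheme
$$
\begin{cases}
F_i(u_n^{(i)},y)+\psi_i(y)+\frac1{r_n}\langle y-u_n^{(i)},u_n^{(i)}-x_n\rangle\ge\psi_i(u_n^{(i)})\quad(y\in C,\ 1\le i\le k),\\[3pt]
\omega_n=\frac1k\sum_{i=1}^k u_n^{(i)},\\[3pt]
z_n=P_C(\omega_n-t_nG\omega_n),\\[3pt]
y_n=\lambda_n\omega_n+(1-\lambda_n)z_n,\\[3pt]
\Lambda_n=\frac1{s_n}\int_0^{s_n}T(s)y_n\,ds,\\[3pt]
x_{n+1}=\alpha_n\gamma f(x_n)+\beta_nx_n+((1-\beta_n)I-\alpha_nA)\Lambda_n.
\end{cases}\tag{2}
$$
They assumed that
$$\Gamma=\mathrm{Fix}(S)\cap VI(C,G)\cap\bigcap_{i=1}^kMEP(F_i,\psi_i)$$
is nonempty. Under the hypotheses recalled in Section 3, their main result [13, Theorem 3.2] gives strong convergence of $\{x_n\}$ to a point $\bar x\in\Gamma$ satisfying
$$\langle(A-\gamma f)\bar x,x-\bar x\rangle\ge0\quad\text{for all }x\in\Gamma.\tag{3}$$
Their proof compares consecutive values of every sequence in (2) and applies Suzuki's lemma [16] to get $x_{n+1}-x_n\to0$. It then estimates the residuals one at a time. Weak cluster points are identified by three separate arguments, which use the ergodic lemma of Shimizu and Takahashi [14] with Opial's property, Minty's device [9], and Rockafellar's maximality theorem [11]. Xu's lemma [18] finishes the proof.

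For schemes of this kind, the comparison of consecutive iterates is known to be avoidable. One can use Maingé's index lemma [7], as Saejung and Yotkaew [12] and Aoyama and Kohsaka [1] do. The most direct argument known to us appears in Sulaver's 2026 paper [15, Lemma 2.2 and Theorem 3.1], which treats one equilibrium problem and one strongly quasi-nonexpansive mapping. These general convergence theorems assume a descent property and a demiclosedness property. For (2), both remain to be proved, and the customary verification again uses the ergodic lemma and a separate argument for each problem.

Our aim is to shorten this remaining part and so obtain a complete proof that invokes none of the results above. We apply the convexity identity for the squared norm *before* integrating in $s$. This controls the mean displacement of $y_n$ along its orbit, and the triangle inequality then controls $T(h)y_n-y_n$. As a result, $u_n^{(i)}$, $z_n$ and $y_n$ are all approximate solutions of equilibrium problems, and one lemma handles them together. The concluding argument on real sequences is not new: it is a special case of the one in [15], and we write it out in full.

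## 2. Preliminaries

We use the contraction principle, Jensen's inequality, the existence of weakly convergent subsequences of bounded sequences, and the weak lower semicontinuity of lower semicontinuous convex functions. We also use the elementary relations
$$\|u-p\|^2=\|x-p\|^2-\|x-u\|^2-2\langle x-u,u-p\rangle,\tag{4}$$
$$\|tx+(1-t)y\|^2=t\|x\|^2+(1-t)\|y\|^2-t(1-t)\|x-y\|^2,\tag{5}$$
and, for $z\in C$,
$$z=P_Cx\iff\langle x-z,z-y\rangle\ge0\ \text{ for all }y\in C.\tag{6}$$

If $A$ is strongly positive with coefficient $\eta$, then $\|(I-\tau A)x\|^2\le(1-2\tau\eta+\tau^2\|A\|^2)\|x\|^2$ for $\tau>0$. For each $\theta\in(0,\eta)$ this gives the standard estimate (compare [8, 19])
$$\|I-\tau A\|\le1-\tau\theta\quad\text{for all sufficiently small }\tau>0.\tag{7}$$

Our bifunctions will satisfy the following conditions for all $x,y,z\in C$:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
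- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

For $\varepsilon\ge0$, call $u\in C$ an *$\varepsilon$-solution* for $(F,\psi)$ if
$$F(u,y)+\psi(y)+\varepsilon\|y-u\|\ge\psi(u)\quad\text{for all }y\in C.$$
The first lemma is Minty's argument [9], as adapted to bifunctions by Blum and Oettli [2].

**Lemma 2.1.** *Let $F$ satisfy (A1)–(A4), and let $\psi$ be proper, convex and lower semicontinuous. Then $MEP(F,\psi)$ is closed and convex. If $u_n$ is an $\varepsilon_n$-solution, $\varepsilon_n\to0$ and $u_n\rightharpoonup\xi$, then $\xi\in MEP(F,\psi)$.*

*Proof.* Each function $F(y,\cdot)+\psi$ is convex and lower semicontinuous, so
$$M=\{x\in C:F(y,x)+\psi(x)\le\psi(y)\text{ for all }y\in\operatorname{dom}\psi\}$$
is closed and convex. By (A2), every $\varepsilon$-solution $u$ satisfies
$$F(y,u)+\psi(u)\le\psi(y)+\varepsilon\|y-u\|.$$
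Hence $MEP(F,\psi)\subset M$, and $\xi\in M$ by weak lower semicontinuity.

It remains to show $M\subset MEP(F,\psi)$. Let $x\in M$, $y\in\operatorname{dom}\psi$ and $y_t=ty+(1-t)x$ with $0<t<1$. Then $\psi(x)$ and $\psi(y_t)$ are finite. By (A1), convexity and $x\in M$,
$$\psi(y_t)=F(y_t,y_t)+\psi(y_t)\le t\big(F(y_t,y)+\psi(y)\big)+(1-t)\psi(y_t).$$
Thus $\psi(y_t)\le F(y_t,y)+\psi(y)$. Letting $t\downarrow0$ gives (1), by (A3) and the lower semicontinuity of $\psi$. □

The lemma also covers the other two problems, by a classical reduction [2, 3]. If $B:C\to H$ is continuous and monotone, then
$$F_B(x,y)=\langle Bx,y-x\rangle$$
satisfies (A1)–(A4), and $MEP(F_B,0)=VI(C,B)$. If $U:C\to C$ is nonexpansive, then $I-U$ is continuous and monotone, and testing with $y=Ux$ shows that $VI(C,I-U)=\mathrm{Fix}(U)$.

The second lemma uses the familiar argument that bounds a modulus of continuity by its average.

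**Lemma 2.2.** *Let $S$ be a nonexpansive semigroup on $C$. For $y\in C$, $t>0$ and $0\le h\le t/2$,*
$$\|T(h)y-y\|\le\frac4t\int_0^t\|T(s)y-y\|\,ds.$$

*Proof.* Since $\|T(h)y-T(h+s)y\|\le\|y-T(s)y\|$, we have
$$\|T(h)y-y\|\le\|T(s)y-y\|+\|T(h+s)y-y\|.$$
Integrate over $s\in[0,t/2]$. □

## 3. Viscosity Iterative Algorithm

We first examine one step of (2) without the terms containing $\alpha_n$. Its output and its residual are
$$v_n=\beta_nx_n+(1-\beta_n)\Lambda_n,$$
$$R_n=\frac1k\sum_{i=1}^k\|u_n^{(i)}-x_n\|^2+\|z_n-\omega_n\|^2+\frac1{s_n}\int_0^{s_n}\|T(s)y_n-x_n\|^2\,ds.$$

**Theorem 3.1.** *Assume that*

- *$F_1,\dots,F_k:C\times C\to\mathbb R$ satisfy (A1)–(A4);*
- *$\psi_1,\dots,\psi_k:C\to\mathbb R\cup\{+\infty\}$ are proper, convex and lower semicontinuous;*
- *$S$ is a nonexpansive semigroup on $C$;*
- *$G:C\to H$ is $\rho$-inverse strongly monotone;*
- *$f:D\to H$ is a $\lambda$-contraction, where $C\subset D\subset H$;*
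- *$A$ is strongly positive with coefficient $\eta$, $\gamma>0$ and $\gamma\lambda<\eta$;*
- *$\Gamma\ne\emptyset$;*
- *$x_n\in D$ and $u_n^{(i)}\in C$ satisfy (2) for all $n\ge1$, where $\alpha_n,\beta_n,\lambda_n\in(0,1)$ and $r_n,s_n>0$.*

*Assume also that*

- (C1) $\alpha_n\to0$ *and* $\sum_n\alpha_n=\infty$;
- (C2) $\limsup_n\lambda_n<1$;
- (C3) $0<\liminf_n\beta_n\le\limsup_n\beta_n<1$;
- (C4) $\liminf_n r_n>0$;
- (C5) $\{t_n\}\subset[a,b]\subset(0,2\rho)$;
- (C6) $\liminf_n s_n>0$.

*Then there is $c>0$ such that, for all $p\in\Gamma$ and $n\ge1$,*

(i) $\|\Lambda_n-p\|\le\|y_n-p\|\le\|\omega_n-p\|\le\|x_n-p\|$;

(ii) $\|v_n-p\|^2\le\|x_n-p\|^2-cR_n$.

*Moreover,*

(iii) *if $R_n\to0$ and $x_n\rightharpoonup\xi$ along a subsequence, then $\xi\in\Gamma$.*

*Proof.* **(i) and (ii).** Put $y=p$ in the first line of (2), and add the inequality $F_i(p,u_n^{(i)})+\psi_i(u_n^{(i)})\ge\psi_i(p)$. Both values of $\psi_i$ are finite because $\psi_i$ is proper, so they cancel. By (A2) we obtain $\langle x_n-u_n^{(i)},u_n^{(i)}-p\rangle\ge0$. Hence (4) and convexity give
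$$\|\omega_n-p\|^2\le\|x_n-p\|^2-\frac1k\sum_{i=1}^k\|u_n^{(i)}-x_n\|^2.\tag{8}$$

Next let $g=G\omega_n-Gp$. From (6), $\langle Gp,z_n-p\rangle\ge0$ and inverse strong monotonicity,
$$
\begin{aligned}
\langle\omega_n-z_n,z_n-p\rangle&\ge t_n\langle g,z_n-p\rangle\\
&\ge t_n\big(\rho\|g\|^2-\|g\|\,\|z_n-\omega_n\|\big)\ge-\frac b{4\rho}\|z_n-\omega_n\|^2.
\end{aligned}
$$
Again (4) and convexity give
$$\|y_n-p\|^2\le\|\omega_n-p\|^2-(1-\lambda_n)\Big(1-\frac b{2\rho}\Big)\|z_n-\omega_n\|^2.\tag{9}$$
Since $\|T(s)y_n-p\|\le\|y_n-p\|$, assertion (i) follows.

The point $v_n$ is the mean of $\beta_nx_n+(1-\beta_n)T(s)y_n$ over $s\in[0,s_n]$. By Jensen's inequality and (5),
$$\|v_n-p\|^2\le\beta_n\|x_n-p\|^2+(1-\beta_n)\|y_n-p\|^2-\frac{\beta_n(1-\beta_n)}{s_n}\int_0^{s_n}\|T(s)y_n-x_n\|^2\,ds.$$
Inserting (9) and (8) proves (ii) with
$$c=\Big(1-\frac b{2\rho}\Big)\inf_n\beta_n(1-\beta_n)(1-\lambda_n)>0.$$

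**(iii).** All limits are taken along the given subsequence. Since $R_n\to0$, the distances from $x_n$ to $u_n^{(i)}$, $\omega_n$, $z_n$ and $y_n$ tend to zero. These points of $C$ therefore converge weakly to $\xi$. For $0\le h\le\frac12\inf_ns_n$, Lemma 2.2 and the Cauchy–Schwarz inequality yield
$$\|T(h)y_n-y_n\|\le4\big(\sqrt{R_n}+\|x_n-y_n\|\big)\to0.$$

Each point in the following table is an $\varepsilon_n$-solution for the pair beside it. This is the Cauchy–Schwarz inequality, combined with (2) in the first row and with (6) and the Lipschitz bound for $G$ in the second.

| Point | Pair | $\varepsilon_n$ | Solution set |
|---|---|---|---|
| $u_n^{(i)}$ | $(F_i,\psi_i)$ | $\Vert u_n^{(i)}-x_n\Vert/r_n$ | $MEP(F_i,\psi_i)$ |
| $z_n$ | $(F_G,0)$ | $(1/a+1/\rho)\Vert z_n-\omega_n\Vert$ | $VI(C,G)$ |
| $y_n$ | $(F_{I-T(h)},0)$ | $\Vert T(h)y_n-y_n\Vert$ | $\mathrm{Fix}(T(h))$ |

In every row $\varepsilon_n\to0$, so Lemma 2.1 places $\xi$ in every listed set. In particular, $T(h)\xi=\xi$ for all small $h\ge0$. Since $T(s)=T(s/m)^m$ for every integer $m\ge1$, we get $\xi\in\mathrm{Fix}(S)$. □

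**Theorem 3.2.** *Under the hypotheses of Theorem 3.1, inequality (3) has exactly one solution $\bar x\in\Gamma$, and $x_n\to\bar x$.*

*Proof.* By Lemma 2.1, $\Gamma$ is closed and convex. Fix $\theta\in(\gamma\lambda,\eta)$ and put $\mu=\theta-\gamma\lambda$. By (7), for small $\tau>0$ the mapping $P_\Gamma(I-\tau A+\tau\gamma f)$ is a $(1-\tau\mu)$-contraction of $\Gamma$. By (6), its fixed points are exactly the solutions of (3). Thus $\bar x$ exists and is unique.

Put $e=\gamma f(\bar x)-A\bar x$ and $d_n=\|x_n-\bar x\|^2$. The last line of (2) can be written as
$$x_{n+1}-\bar x-\alpha_ne=\alpha_n\gamma\big(f(x_n)-f(\bar x)\big)+\beta_n(x_n-\bar x)+\big((1-\beta_n)I-\alpha_nA\big)(\Lambda_n-\bar x).$$
From now on let $n$ be so large that $\mu\alpha_n<1$ and (7) applies to $\tau=\alpha_n/(1-\beta_n)$. Then $\|(1-\beta_n)I-\alpha_nA\|\le1-\beta_n-\alpha_n\theta$, and Theorem 3.1(i) gives
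$$\|x_{n+1}-\bar x-\alpha_ne\|\le(1-\mu\alpha_n)\|x_n-\bar x\|.\tag{10}$$
Consequently $\|x_{n+1}-\bar x\|\le\max\{\|x_n-\bar x\|,\|e\|/\mu\}$, so $\{x_n\}$ and $\{\Lambda_n\}$ are bounded. Squaring (10) gives
$$d_{n+1}\le(1-\mu\alpha_n)d_n+2\alpha_n\langle e,x_{n+1}-\bar x\rangle.\tag{11}$$
Also, $x_{n+1}-v_n=\alpha_n(\gamma f(x_n)-A\Lambda_n)=O(\alpha_n)$. By Theorem 3.1(ii), there is therefore a constant $K$ with
$$cR_n\le d_n-d_{n+1}+K\alpha_n.\tag{12}$$

Let $\varepsilon>0$. We claim that, for all large $n$,
$$d_{n+1}\le(1-\mu\alpha_n)d_n+\mu\alpha_n\varepsilon.\tag{13}$$
Suppose that (13) fails along a subsequence. We may assume that $x_n\rightharpoonup\xi$ along it. At these indices, (11) and (12) give
$$2\langle e,x_{n+1}-\bar x\rangle>\mu\varepsilon\qquad\text{and}\qquad cR_n\le(\mu d_n+K)\alpha_n\to0.$$
Hence $\xi\in\Gamma$ by Theorem 3.1(iii). Since $\|v_n-x_n\|\le\|\Lambda_n-x_n\|\le\sqrt{R_n}$, we also have $x_{n+1}\rightharpoonup\xi$. Thus $\langle e,\xi-\bar x\rangle\ge\mu\varepsilon/2>0$, which contradicts (3).

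So (13) holds from some index $N$ on. Iterating it and using (C1), we obtain
$$d_{n+1}-\varepsilon\le(d_N-\varepsilon)\prod_{j=N}^n(1-\mu\alpha_j)\to0.$$
As $\varepsilon$ was arbitrary, $d_n\to0$. □

The five assertions of [13, Theorem 3.1], which serve there as preparation for convergence, now follow from it.

**Corollary 3.3.** *Under the same hypotheses, $\{x_n\}$ is bounded, and $x_{n+1}-x_n$, $\omega_n-x_n$, $x_n-\Lambda_n$ and $y_n-\Lambda_n$ tend to zero. Moreover, $G\omega_n\to Gp$ for every $p\in VI(C,G)$.*

*Proof.* By Theorems 3.1(i) and 3.2, the sequences $x_n$, $\omega_n$, $y_n$ and $\Lambda_n$ all tend to $\bar x$. Adding the inequalities that express $p,\bar x\in VI(C,G)$ gives
$$\rho\|Gp-G\bar x\|^2\le\langle Gp-G\bar x,p-\bar x\rangle\le0.$$
Hence $G\omega_n\to G\bar x=Gp$. □

**Remark 3.4.** Theorem 3.2 contains [13, Theorem 3.2] at full strength. The hypotheses differ in three ways.

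1. In addition to (C1)–(C6), that paper requires $\lambda_n\to0$, $r_{n+1}-r_n\to0$, $t_{n+1}-t_n\to0$, $s_n\to\infty$ and $\limsup_n|s_{n+1}-s_n|<\infty$.
2. It also imposes weak upper semicontinuity of $F_i(\cdot,y)$ and a coercivity or boundedness condition. These are hypotheses of the resolvent lemma of [10], which supplies the points $u_n^{(i)}$. Our proof applies to any sequences satisfying (2), so it does not use them.
3. It takes $f:C\to C$, although (2) need not keep $x_n$ in $C$ (Example 5.2). For $f(x_n)$ to make sense, either the iterates must stay in $C$ or $f$ must be defined on a larger set. The set $D$ covers both readings.

## 4. An Application to Optimization Problems

When $A-\gamma f$ is a gradient, the limit is a minimizer. The next statement corresponds to [13, Theorem 4.1], with $\Gamma$ as the feasible set and with no compactness assumption.

**Theorem 4.1.** *In addition to the hypotheses of Theorem 3.1, let $A$ be self-adjoint. Let $g$ be a real function, Fréchet differentiable on an open set containing $C$, with $\nabla g=\gamma f$ on $C$. Then $\{x_n\}$ converges strongly to the unique minimizer over $\Gamma$ of*
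$$\Phi(x)=\tfrac12\langle Ax,x\rangle-g(x).$$

*Proof.* On $C$, the gradient $\nabla\Phi=A-\gamma f$ is strongly monotone with constant $\eta-\gamma\lambda$. For $x\in\Gamma$, inequality (3) therefore gives
$$\Phi(x)-\Phi(\bar x)=\int_0^1\langle\nabla\Phi(\bar x+t(x-\bar x)),x-\bar x\rangle\,dt\ge\frac{\eta-\gamma\lambda}2\|x-\bar x\|^2.$$
So the limit $\bar x$ in Theorem 3.2 is the unique minimizer. □

## 5. Examples

In both examples we take $H=D=\mathbb R$, $k=1$, $F_1=0$, $\psi_1=0$, $G=0$, $A=I$ and $f\equiv1$. The parameters are $\rho=r_n=t_n=1$, $\beta_n=\lambda_n=\frac12$ and $\alpha_n=\frac1{n+2}$, and the initial point is $x_1=1$.

**Example 5.1.** Let $C=\mathbb R$, $\gamma=1$ and $T(s)x=e^{-s}x$. Then $\Gamma=\{0\}$, and (2) becomes
$$x_{n+1}=\alpha_n+\Big(\frac12+\Big(\frac12-\alpha_n\Big)\frac{1-e^{-s_n}}{s_n}\Big)x_n.$$
For $s_n\equiv1$, a choice excluded in [13], Theorem 3.2 gives $x_n\to0$.

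For $s_n=\alpha_n$, the inequality $(1-e^{-s})/s\ge1-s/2$ shows that the coefficient of $x_n$ is at least $1-\frac54\alpha_n$. By induction, $x_n\ge\frac45$ for all $n$. Thus (C6) cannot simply be deleted.

**Example 5.2.** Let $C=[1,2]$, $\gamma=\frac12$, $T(s)=I$ and $s_n=n$. Although $f$ maps $C$ into itself, $x_2=\frac56\notin C$. Theorem 3.2 still applies with $D=\mathbb R$. It gives $x_n\to1$, the minimizer of $\frac12(x^2-x)$ on $[1,2]$.
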